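# HIERARCHICAL VARIATIONAL INEQUALITIES WITHOUT MONOTONICITY: A UNIVERSAL SAFEGUARDED INERTIAL METHOD IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities over the common fixed points of finitely many generalized demimetric mappings in $\mathbb R^d$, $d\ge2$, with no monotonicity assumption on the upper-level operator. We use an inertial hybrid steepest-descent method with the usual safeguard, an inertial cap of at least $1-1/(5d^2)$, and preassigned vanishing perturbations. One deterministic choice of its parameters makes the whole sequence converge to a solution of every solvable problem whose data are locally Hölder, grow at most linearly, and satisfy a Hölder error bound for the constraint. Solutions may be degenerate or nonisolated. In particular, a single iteration converges to a fixed point of every Lipschitz mapping of $\mathbb R^d$ that has one. The safeguard is essential: no Mann-type method with preassigned coefficients, even with randomness and unlimited memory, converges almost surely to a fixed point of every smooth bounded mapping. Hölder continuity cannot be weakened to continuity, and the error bound cannot be omitted. No rate of convergence is claimed.

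**Keywords.** Hierarchical variational inequality; Generalized demimetric mappings; Inertial safeguard; Nonmonotone operators; Brouwer fixed points.

## 1. INTRODUCTION

Let $\Omega$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$. For $F:\mathcal H\to\mathcal H$, write $VI(\Omega,F)$ for the set of points $x^*\in\Omega$ with
$$\langle Fx^*,y-x^*\rangle\ge0,\qquad\forall y\in\Omega.\tag{1.1}$$
The problem is called hierarchical when $\Omega$ is available only as a fixed point set. Yamada [1] solved it by the hybrid steepest-descent method for nonexpansive mappings and a strongly monotone, Lipschitz $F$. A much larger class of constraint mappings is due to Kawasaki and Takahashi [2].

**Definition 1.1.** For $\zeta\ne0$, a mapping $T$ with $Fix(T)\neq\emptyset$ is *$\zeta$-generalized demimetric* if $\zeta\langle x-p,x-Tx\rangle\ge\|x-Tx\|^2$ for all $x\in\mathcal H$ and $p\in Fix(T)$.

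Eslamian [3] proved strong convergence for finite families of such mappings, under demiclosedness and again for strongly monotone, Lipschitz $F$. His method extrapolates by $w_n=x_n+\alpha_n(x_n-x_{n-1})$, and the largest coefficient it allows is given by the *safeguard*
$$\alpha_n=\min\Big\{\alpha^*,\frac{\varepsilon_n}{\|x_n-x_{n-1}\|}\Big\}\qquad(\alpha_n=\alpha^*\text{ if }x_n=x_{n-1}).\tag{1.2}$$
Later work on hierarchical problems, such as [4, 5], treats monotone or convex upper levels.

These results raise the question of how far an explicit iteration, with parameters fixed in advance, can go. On a compact interval, Mann's iteration converges for every continuous self-mapping [6, 7]. In the plane it already fails for a Lipschitz pseudocontraction [8]. Unusual schedules can extend the reach of a simple method, as Shugart and Altschuler [9] showed for convex-concave problems. On the other hand, there are obstructions to universal dynamics that are required to be stable at the solutions [10, 11].

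In this paper we show that, in $\mathbb R^d$ with $d\geq 2$, a perturbed form of the safeguarded method needs no monotonicity of $F$ and no nondegeneracy of the solutions. For $\alpha^*\ge1-1/(5d^2)$, one deterministic schedule with nonnegative scalar step sizes solves every solvable problem with locally Hölder data of at most linear growth and a Hölder error bound (Theorem 3.1). This includes Brouwer's fixed point problem for all Hölder mappings.

The safeguard is normally used to make inertia negligible. Here it is the source of the method's power, since the conclusion fails for every scheme whose coefficients are all preassigned (Theorem 3.2). Theorem 3.3 shows that the two Hölder assumptions cannot be dropped. Section 4 gives applications.

Theorem 3.1 is an existence theorem, and its schedule performs a very slow global search. It does not contain the theorem of [3], which allows infinite dimension and discontinuous mappings. The proofs borrow three ideas: search along a space-filling curve [12], approximation of diffeomorphisms by flows of ridge functions [13, 14], and, for Theorem 3.3(i), moving a zero through an unexplored channel [15].

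## 2. PRELIMINARIES

Throughout, $\mathcal H=\mathbb R^d$ with $d\ge2$. We write $B(x,r)$ for a closed ball and $P_r$ for the metric projection onto $B(0,r)$. Rule (1.2) says that
$$\alpha_n(x_n-x_{n-1})=P_{\varepsilon_n}\big(\alpha^*(x_n-x_{n-1})\big).\tag{2.1}$$
In this section, $\alpha=\alpha^*\ge1-1/(5d^2)$.

**Definition 2.1.** A mapping is *locally Hölder* if it is Hölder continuous, with some exponent, on each bounded set. Mappings $T^{(1)},\dots,T^{(m)}$ with common fixed point set $\Omega\neq\emptyset$ satisfy a *Hölder error bound* if, on each bounded set,
$$\operatorname{dist}(x,\Omega)\le C\max_i\|x-T^{(i)}x\|^\kappa$$
for some $C>0$ and $\kappa\in(0,1]$.

**Definition 2.2.** Given $G:\mathbb R^d\to\mathbb R^d$, a *step* with parameters $\varepsilon,\theta,\beta\ge0$ and $e\in\mathbb R^d$ is the update
$$w=x_n+P_\varepsilon(\alpha(x_n-x_{n-1})),\qquad x_{n+1}=(1-\beta)(w-\theta Gw)+e.$$
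A *block* is a finite list of such parameters whose first $\varepsilon$ is $0$, so that its effect does not depend on $x_{n-1}$. It is *free* if every $\theta$ is $0$. It is *$\eta$-small* if every $\varepsilon$, $\beta$ and $\|e\|$, and the sum of the $\theta$'s, are at most $\eta$.

An *isotopy* is a smooth family $(\Phi_s)_{0\le s\le1}$ of diffeomorphisms of $\mathbb R^d$ with $\Phi_0=I$. The *track* of $x$ is $\{\Phi_s(x):0\le s\le1\}$. After reparametrization, a finite succession of isotopies is an isotopy.

**Lemma 2.1** (see [16]). *Let $U\subset\mathbb R^d$ be open and connected. Any finite ordered tuple of distinct points of $U$ can be carried to any other of the same length by an isotopy that is the identity outside a compact subset of $U$.*

Call a vector field *elementary* if it has the form $g=v_1+\dots+v_N$, where
$$v_0=0,\qquad v_j(x)=P_{r_j}(\alpha v_{j-1}(x))-b_jx+c_j,\tag{2.2}$$
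with $r_j,b_j\ge0$, $r_1=0$ and $c_j\in\mathbb R^d$.

**Lemma 2.2.** *For every compact $K\subset\mathbb R^d$, the elementary fields are dense in $C(K,\mathbb R^d)$.*

*Proof.* Concatenating parameter lists adds the fields, and multiplying all $r_j,b_j,c_j$ by a positive number multiplies the field by it. So the closure $\mathcal C$ of the elementary fields is a convex cone. It contains the constants.

For $j\ge2$ we may replace $P_{r_j}$ in (2.2) by the projection onto any ball $B(p_j,r_j)$. Indeed, with $p_{N+1}=0$, the fields $v_j-p_{j+1}/\alpha$ then satisfy (2.2) with other constants $c_j$. Letting the balls grow, we may also use projections onto half-spaces and remain in $\mathcal C$. On a bounded set, a suitable distant half-space acts as the identity, or as the orthogonal projection onto a given linear hyperplane plus a constant. That constant can be cancelled by $c_j$.

For a list $Q=(Q_1,\dots,Q_N)$ of orthogonal projections of rank at least $d-1$, put
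$$M_Q=I+\sum_{j=1}^N\alpha^jQ_j\cdots Q_1 .$$
Starting from $v_1=-x$ and applying the $Q_j$ shows that $x\mapsto-M_Qx$ lies in $\mathcal C$. If we first project onto $\{z:\langle z,u\rangle\ge-\alpha s\}$, where $\|u\|=1$ and $s\in\mathbb R$, we find that $\mathcal C$ also contains
$$x\mapsto-x-\alpha M_Qx+\alpha(\langle x,u\rangle-s)_+M_Qu.\tag{2.3}$$

We claim that some $M_Q$ has negative trace. Let $Q_1,\dots,Q_{d-1}$ delete the coordinates $d,\dots,2$ in turn. For $i=1,2,3$, let $Q_{d-1+i}$ project the plane of the first two coordinates onto the line at angle $i\pi/4$ and fix the other coordinates. Let all later $Q_j$ equal $I$. Then
$$\operatorname{tr}M_Q=\sum_{j=0}^{d-1}(d-j)\alpha^j+\frac{\alpha^d}2-\frac14\sum_{j=d+2}^N\alpha^j .$$
If $\alpha\ge1$, this is negative for large $N$. If $\alpha<1$, the positive terms total at most $(d^2+d+1)/2<d^2$. Bernoulli's inequality gives $\alpha^{d+2}\ge4/5$, so the subtracted term tends to $\alpha^{d+2}/(4(1-\alpha))\ge d^2$. The claim follows.

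Let $\mathcal M$ be the convex cone generated by the $M_Q$. It contains $I$ and is invariant under orthogonal conjugation. The average of the conjugates of $M$ by all signed permutation matrices is $(\operatorname{tr}M/d)I$. The claim therefore gives $-I\in\mathcal M$. The same identity writes $-M$ as a sum of conjugates of $M$ and a multiple of $I$. Hence $\mathcal M$ is a linear space. It contains $I$ and every $I+\alpha Q_1$, hence all symmetric matrices.

We can now cancel the linear terms in (2.3). Since $\mathcal Mu=\mathbb R^d$, the cone $\mathcal C$ contains $(\langle x,u\rangle-s)_+\,v$ for all $u,s$ and all $v\in\mathbb R^d$. By piecewise linear approximation it contains $\exp(\langle x,\xi\rangle)\,v$ for all $\xi,v$. The Stone–Weierstrass theorem completes the proof. $\square$

**Lemma 2.3.** *Let $\Phi$ be an isotopy, $K$ a compact set and $\eta>0$. There is an $\eta$-small free block which, started at any $x\in K$, stays within $\eta$ of the track of $x$ and ends within $\eta$ of $\Phi_1(x)$.*

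*Proof.* For an elementary field $g$ and $h>0$, consider the free block with $(\varepsilon,\beta,e)=(hr_j,hb_j,hc_j)$. Projections are nonexpansive and $P_{hr}(hz)=hP_r(z)$. By induction, the $j$th increment of this block is $hv_j(x)+O(h^2)$, uniformly on bounded sets. So the block stays within $O(h)$ of $x$ and ends at $x+hg(x)+O(h^2)$.

Let $Z_s=(\partial_s\Phi_s)\circ\Phi_s^{-1}$, and let $K'$ be a ball containing the $1$-neighborhood of all tracks from $K$. Given $\eta'>0$, use Lemma 2.2 to divide $[0,1]$ into equal intervals on each of which $Z_s$ is within $\eta'$ of one elementary field on $K'$. Subdivide them into intervals of length $h$ and concatenate the corresponding blocks.

This is Euler's method for $\dot x=Z_s(x)$, with an additional error of at most $h\eta'+O(h^2)$ per time step. By the discrete Gronwall inequality, the total error is at most $C\eta'+O(h)$, where $C$ depends only on $\Phi$ and $K'$. Choose $\eta'$ and then $h$ small. $\square$

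We write points of $\mathbb R^d$ as $(t,z)\in\mathbb R\times\mathbb R^{d-1}$, and put $I_k=[-3k,3k]$.

**Lemma 2.4.** *There are diffeomorphisms $H_k$ and isotopies $J^k$ of $\mathbb R^d$, $k\ge0$, such that the curves $\gamma_k(t)=H_k(t,0)$ satisfy:*

1. *$J^k$ moves no point by more than $\sqrt d\,2^{-k}$, and $\gamma_{k+1}=J^k_1\circ\gamma_k$ on $I_k$;*
2. *there is a continuous $\gamma:\mathbb R\to\mathbb R^d$ with $\|\gamma_k-\gamma\|\le2\sqrt d\,2^{-k}$ on $I_k$;*
3. *$\gamma([3j-1,3j])\supset[-j,j]^d$ for all $j\ge1$.*

*Proof.* We arrange inductively that, for $1\le j\le k$, the arc $\gamma_k((3j-1,3j))$ meets every open dyadic cube of side $2^{-k}$ in $[-j,j]^d$. Start with $H_0=I$.

Given $H_k$, consider an open dyadic cube of side $2^{-k}$. Select $2^d$ points in it on each arc that is required to meet it. By Lemma 2.1, an isotopy supported in the cube sends the points of each arc into the $2^d$ open subcubes, one into each. Together these isotopies form $J^k$.

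The complement of the arc $J_1^k\gamma_k(I_k)$ is open, dense and connected, being the image of the complement of a segment under a diffeomorphism of $\mathbb R^d$. By Lemma 2.1, some diffeomorphism $D$ fixes this arc pointwise and sends points of $J_1^k\gamma_k((3k+2,3k+3))$ into all the open dyadic cubes of side $2^{-k-1}$ in $[-k-1,k+1]^d$. Put $H_{k+1}=D\circ J_1^k\circ H_k$.

This gives (1), and (2) follows by summation. Every point of $[-j,j]^d$ is at distance zero from the compact set $\gamma([3j-1,3j])$, which gives (3). $\square$

The next lemma lets the iteration test one component of $G$ and advance along a curve according to the outcome.

**Lemma 2.5.** *Let $H$ be a diffeomorphism of $\mathbb R^d$, let $\Gamma(t)=H(t,0)$, and let $I_*$ be a compact interval. Let $u$ be a unit vector, and let $E\subset I_*$ be a compact set on which $\Gamma'$ is never parallel to $u$. Let $\rho,\Delta,M,r,\tau,\delta>0$, with $\|H(t,z)-\Gamma(t)\|\le\Delta$ for $t\in I_*$, $\|z\|\le\delta$. Then there is $c>0$ such that, for every $\eta>0$, some $\eta$-small block has the following property.*

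*Suppose that it starts at $H(t,z)$ with $t\in I_*$, $\|z\|\le\delta$, and that $G$ is any mapping with $\|G\|\le M$ on $B=B(\Gamma(t)+\rho u,\Delta)$. Then it stays within $\rho+2\Delta$ of $\Gamma([t,t+\tau])$ and ends at $H(t',z')$, where $\|z'\|\le\delta$ and $-\eta\le t'-t\le\tau+\eta$. Moreover:*

- *(a) if $\langle G,u\rangle\ge-r$ on $B$, then $t'\le t+\eta$;*
- *(b) if $\langle G,u\rangle\le-4r$ on $B$ and $t\in E$, then $t'\ge t+c-\eta$.*

*Proof.* Let $N(t)$ be the derivative at $\Gamma(t)$ of the $z$-component of $H^{-1}$, and put $\nu(t)=N(t)u$. The kernel of $N(t)$ is $\mathbb R\Gamma'(t)$, so $\nu\ne0$ on $E$. Choose a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ near $E$, whose support has a compact neighborhood $E'\subset\{\nu\ne0\}$. Fix
$$K\ge\max\Big\{1,\ \frac{4M}r\max_{E'}\frac{\|N\|}{\|\nu\|}\Big\}.$$

Let $p$ be smooth, positive and $1$-periodic, with mean $1$ and $p\le1/K$ on $[0,\frac12]$. For $i=1,2$, put
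$$\varphi_i(s)=\int_0^sp\Big(\frac{2\xi}\Delta+\frac i2\Big)d\xi,\qquad \Psi_i(x)=x+\big(\rho+\varphi_i(\langle x,u\rangle)-\langle x,u\rangle\big)u.$$
Then $|\varphi_i(s)-s|\le\Delta/2$. Linear interpolation gives an isotopy ending in $\Psi_i$, and running it backwards gives one ending in $\Psi_i^{-1}$. With $\omega_i(t)=1/\varphi_i'(\langle\Gamma(t),u\rangle)$, we have $\omega:=\omega_1+\omega_2\ge K$.

We first describe an ideal motion that starts at $\Gamma(t)$ and uses arbitrary vectors $g_1,g_2\in B(0,M)$. For $i=1,2$ in turn, apply $\Psi_i$, subtract $\theta g_i$, and apply $\Psi_i^{-1}$. The inverse of $D\Psi_i(\Gamma(t))$ multiplies $u$ by $\omega_i(t)$ and fixes $u^\perp$. So the resulting point is
$$H(t_1,z_1)=\Gamma(t)-\theta\omega(t)(su+q)+O(\theta^2),$$
where
$$s=\frac{\omega_1\langle g_1,u\rangle+\omega_2\langle g_2,u\rangle}{\omega},\qquad\|q\|\le\frac{2M}K .$$
All estimates are uniform in $t\in I_*$, $g_1$ and $g_2$. Hence
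$$t_1=t+O(\theta),\qquad z_1/\theta=-\omega(t)\big(s\nu(t)+N(t)q\big)+O(\theta).$$
In particular $\|z_1/\theta\|\le C_0$, with $C_0$ independent of $\theta\in(0,1]$. Where $\nu\ne0$, define
$$S(t,v)=-\frac{\langle v,\nu(t)\rangle}{\omega(t)\|\nu(t)\|^2}.$$
By the choice of $K$, for small $\theta$ we have
$$|S(t_1,z_1/\theta)-s|<r\qquad\text{whenever }t_1\in\operatorname{supp}\chi.\tag{2.4}$$

Choose a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-3r]$ and to $0$ on $[-2r,\infty)$. Complete the ideal motion by following, for unit time and in the coordinates given by $H$, the flow
$$\dot t=\tau\chi(t)\psi\big(S(t,z/\theta)\big),\qquad\dot z=0.$$
This field is smooth and bounded, so its flow is an isotopy. It increases $t_1$ by $D(t_1,z_1/\theta)\in[0,\tau]$, where $D$ is continuous and independent of $\theta$. On the compact set
$$\{(t,v):\chi(t)=1,\ \|v\|\le C_0,\ S(t,v)\le-3r\},$$
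the function $D$ is positive. Let $c>0$ be a lower bound for it there. By (2.4), for small $\theta$, the increase is $0$ if $s\ge-r$, and at least $c$ if $s\le-4r$ and $t\in E$.

Given $\eta$, fix $\theta\le\eta/2$ so small that these conclusions hold, $|t_1-t|\le\eta/2$ and $\|z_1\|\le\delta/2$. We also require that both subtractions take place within $3\Delta/4$ of $\Gamma(t)+\rho u$, and that the motion stays within $\rho+\Delta$ of $\Gamma([t,t+\tau])$.

To obtain a block, precede the motion by an isotopy contracting $H(t,z)$ to $H(t,\epsilon z)$. Replace each isotopy by a free block from Lemma 2.3, and each subtraction by the step $x\mapsto x-\theta Gx$. Compare the resulting motion with the ideal one in which $g_1,g_2$ are the values of $G$ actually encountered.

The finitely many ideal operations are uniformly continuous on compact sets. Thus the two motions are uniformly as close as we wish once $\epsilon$ and the errors of the free blocks are small. In particular, the first evaluation point lies in $B$, so $\|g_1\|\le M$. Then the second lies in $B$, so $\|g_2\|\le M$. Since $s$ is a convex combination of two values of $\langle G,u\rangle$ on $B$, all assertions follow. $\square$

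## 3. THE ALGORITHM AND ITS CONVERGENCE ANALYSIS

We merge the two families and the steepest-descent step of [3] into one update, and add a shrinkage with a preassigned perturbation.

**Theorem 3.1.** *Let $d\ge2$ and $\alpha^*\ge1-1/(5d^2)$. There are sequences $\{\varepsilon_n\},\{\theta_n\},\{\lambda_n\},\{\beta_n\}\subset[0,1]$ and $\{e_n\}\subset\mathbb R^d$, all tending to zero and depending only on $d$ and $\alpha^*$, with the following property.*

*Let $T^{(i)}:\mathbb R^d\to\mathbb R^d$ be $\zeta^{(i)}$-generalized demimetric for $1\le i\le m$, let $\Omega=\bigcap_iFix(T^{(i)})$, and let $F:\mathbb R^d\to\mathbb R^d$. Assume that:*

- *(i) $VI(\Omega,F)\ne\emptyset$;*
- *(ii) $F$ and the $T^{(i)}$ are locally Hölder, and $\sup_x\|Fx\|/(1+\|x\|)<\infty$;*
- *(iii) the $T^{(i)}$ satisfy a Hölder error bound.*

*Let $a^{(i)}>0$ have sum $1$, put $l^{(i)}=\zeta^{(i)}/|\zeta^{(i)}|$, and let $\alpha_n$ be given by (1.2). Then, for all $x_0,x_1\in\mathbb R^d$, the sequence*
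$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ y_n=w_n+\theta_n\sum_{i=1}^ma^{(i)}l^{(i)}(T^{(i)}w_n-w_n)-\theta_n\lambda_nFw_n,\\ x_{n+1}=(1-\beta_n)y_n+e_n,\qquad n\ge1,\end{cases}\tag{3.1}$$
*converges to a point of $VI(\Omega,F)$.*

*Proof.* The iterates will advance along the curve of Lemma 2.4 whenever a local test shows that they are not at a solution.

**Step 1. The schedule.** Put $\Delta_k=2^{-k}$, and choose $\delta_k>0$ such that $\|H_k(t,z)-\gamma_k(t)\|\le\Delta_k$ for $t\in I_k$, $\|z\|\le\delta_k$. These points $H_k(t,z)$ form the $k$th *tube*, and we call $t$ their *position*. For $k\ge1$, set
$$\rho_k=\frac1k,\quad\mu_k=\exp(-\sqrt k),\quad r_k=\frac{\mu_k}{\log(k+2)},\quad M_k=k\Big(3+\max_{I_k}\|\gamma_k\|\Big).$$
Choose a nonincreasing sequence $\tau_k\in(0,\frac12]$ such that
$$\|\gamma_k(t)-\gamma_k(t')\|\le\Delta_k\qquad\text{if }t\in I_k,\ |t-t'|\le2\tau_k.\tag{3.2}$$

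Since $d\ge2$, each unit vector can be approximated by unit vectors not parallel to a given $\gamma_k'(t)$. By compactness, there are $c_k\in(0,\tau_k]$ and finitely many pairs $(u,E)$, admissible in Lemma 2.5 for $H_k$ and $I_k$, with this property: for every $t\in I_k$ and every unit vector $u^*$, some pair satisfies
$$\|u-u^*\|\le\Delta_k,\qquad I_k\cap[t-c_k,t+c_k]\subset E.\tag{3.3}$$
Apply Lemma 2.5 to each pair with the numbers $\rho_k,\Delta_k,M_k,r_k,\tau_k,\delta_k$. Decrease $c_k$ so that it is at most each resulting constant $c$.

A *round* consists of one block from Lemma 2.5 for each pair. *Stage $k$* consists of an entry block followed by $\lceil1/c_k\rceil$ rounds, with $\lambda_n=\mu_k$ throughout. All its blocks have tolerance $\eta=\eta_k$, chosen so that these tolerances sum to at most $2^{-k}c_k$.

Let $n_k$ be the index at which stage $k$ begins. The entry block is free and $\eta_k$-small, and has two properties.

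- (E1) It sends $B(0,kn_k)$ into the $k$th tube, with positions $|t|\le3k-2$.
- (E2) It sends a point of the $(k-1)$th tube with position $t$ into the $k$th tube, changing the position by at most $\eta_k$. Meanwhile it stays within $O(2^{-k})$ of $\gamma(t)$, with a constant depending only on $d$.

To construct it, first contract $H_{k-1}(t,z)$ to $H_{k-1}(t,\epsilon z)$ and then apply $J^{k-1}$. On the $(k-1)$th tube, the result tends uniformly to $\gamma_k(t)$ as $\epsilon\to0$. Fix $\epsilon$ small. Next, in the coordinates of $H_k$, interpolate linearly from $(t,z)$ to $(\phi(t),\epsilon'z)$, where $\phi$ is an increasing diffeomorphism of $\mathbb R$ equal to the identity for $|t|\le3k-\frac52$. Choose $\phi$ and $\epsilon'\in(0,1)$ so that the image of $B(0,kn_k)$ has $|t|<3k-2$ and $\|z\|<\delta_k$. Lemma 2.3 turns this isotopy into the required block.

The schedule depends only on $d$ and $\alpha^*$. Its parameters tend to zero, and $\sum_n\theta_n\le1$.

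**Step 2. The test near a solution.** Fix a problem and $x^*\in VI(\Omega,F)$. Put
$$A=\sum_ia^{(i)}l^{(i)}(I-T^{(i)}),\qquad G_k=A+\mu_kF.$$
Stage $k$ uses steps with $G=G_k$. By Definition 1.1 and (iii), on each bounded set there are $b>0$ and $q\ge2$ with
$$\langle Ay,y-p\rangle\ge\sum_i\frac{a^{(i)}}{|\zeta^{(i)}|}\|y-T^{(i)}y\|^2\ge b\operatorname{dist}(y,\Omega)^q,\qquad\forall p\in\Omega.\tag{3.4}$$

Let $u$ be a unit vector, $y_0=x^*+\rho_ku$ and $D=\operatorname{dist}(y_0,\Omega)$. By (1.1), $\langle Fx^*,y_0-x^*\rangle\ge-\|Fx^*\|D$. If $\kappa$ is a Hölder exponent for $A$ and $F$ on $B(x^*,2)$, then
$$\rho_k\langle G_ky_0,u\rangle\ge bD^q-\mu_k\|Fx^*\|D-C\mu_k\rho_k^{1+\kappa}\ge-C'\mu_k^{q/(q-1)}-C\mu_k\rho_k^{1+\kappa}.$$
The quantities $\mu_k^{q/(q-1)}/\rho_k$, $\mu_k\rho_k^\kappa$ and $\Delta_k^\kappa$ are all $o(r_k)$. So, for all large $k$ and all unit vectors $u$,
$$\langle G_ky,u\rangle\ge-r_k\qquad\text{if }\|y-x^*-\rho_ku\|\le(2+2\sqrt d)\Delta_k.\tag{3.5}$$

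**Step 3. Convergence.** Definition 1.1 gives $\|x-T^{(i)}x\|\le|\zeta^{(i)}|\,\|x-x^*\|$. Hence $\|Ax\|+\|Fx\|\le L(1+\|x\|)$ for some $L$, and
$$1+\|x_{n+1}\|\le(1+L\theta_n)(3+\|x_n\|).$$
Since $\sum\theta_n\le1$, it follows that $\|x_n\|=O(n)$.

Choose $k_0\ge L$ such that $x^*\in[-k_0,k_0]^d$, $\|x_{n_{k_0}}\|\le k_0n_{k_0}$, and (3.5) holds for $k\ge k_0$. For these $k$, the bound $\|G_k\|\le M_k$ required in Lemma 2.5 holds. By Lemma 2.4, $x^*=\gamma(t^*)$ for some $t^*\in[3k_0-1,3k_0]$.

Consider the ends of the blocks, beginning with the entry block of stage $k_0$. Let $t$ be the current position, and let $R$ be the sum of the tolerances of all blocks still to come. During stage $k$ we have $R\le\tau_k$. We claim that the iterate lies in the current tube, that $t-R$ never decreases, and that
$$t+R\le t^*.\tag{3.6}$$

Initially, (E1) gives (3.6) and $t-R\ge-3k_0$. Thus $t\in I_{k_0}$ for as long as the claim holds. Entry blocks preserve the claim by (E2). A block from Lemma 2.5 does not decrease $t-R$ and ends with $\|z'\|\le\delta_k$, so it remains to check (3.6).

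If $t<t^*-2\tau_k$, the new value of $t+R$ is at most $t+\tau_k+R\le t^*$. Otherwise $|t-t^*|\le2\tau_k$, and (3.2) and Lemma 2.4 give
$$\|\gamma_k(t)-x^*\|\le(1+2\sqrt d)\Delta_k.$$
Then (3.5) and Lemma 2.5(a) show that $t+R$ does not increase. This proves the claim.

The quantity $t-R$ is nondecreasing and bounded, and $R\to0$. So the positions converge to some $\bar t$. By Lemma 2.5, (3.2) and (E2), all iterates in a block of stage $k$ lie within $\rho_k+O(2^{-k})$ of $\gamma(t)$, where $t$ is the position at the start of the block. Therefore $x_n\to\bar x:=\gamma(\bar t)$.

**Step 4. The limit is a solution.** Suppose not. If $\bar x\in\Omega$, choose $p\in\Omega$ with $\langle F\bar x,p-\bar x\rangle<0$. If $\bar x\notin\Omega$, choose any $p\in\Omega$, and note that $\operatorname{dist}(\bar x,\Omega)>0$ because $\Omega$ is closed. In both cases $p\ne\bar x$.

Consider a round of a late stage $k$, starting at position $t$. Put
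$$u^*=\frac{p-\gamma_k(t)}{\|p-\gamma_k(t)\|},\qquad y_0=\gamma_k(t)+\rho_ku^*.$$
As $k\to\infty$, $y_0\to\bar x$ uniformly over the rounds. Since $p-y_0$ is a positive multiple of $u^*$, (3.4) gives
$$\frac{\langle G_ky_0,u^*\rangle}{\mu_k}\le-\frac{b\operatorname{dist}(y_0,\Omega)^q}{\mu_k\|p-y_0\|}+\langle Fy_0,u^*\rangle\le-b'\tag{3.7}$$
for some fixed $b'>0$ and all large $k$. The last inequality comes from the second term if $\bar x\in\Omega$, and from the first otherwise.

Choose $(u,E)$ as in (3.3), and let $t''$ be the position when its block begins. If $t''>t+c_k$, then $t-R$ has already gained at least $c_k$ in this round. Otherwise $|t''-t|\le c_k$, because the tolerances of the stage sum to less than $c_k$. Then $t''\in E$, and the ball $B$ of Lemma 2.5 lies within $3\Delta_k$ of $y_0$. By (3.7) and Hölder continuity near $\bar x$, with some exponent $\kappa>0$,
$$\langle G_k,u\rangle\le-b'\mu_k+O(\Delta_k^\kappa)\le-4r_k\quad\text{on }B.$$
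By Lemma 2.5(b), $t-R$ again gains at least $c_k$.

So $t-R$ gains at least $1$ in every late stage, which contradicts (3.6). Hence $\bar x\in VI(\Omega,F)$. $\square$

**Remark 3.1.** The perturbations $e_n$ cannot be omitted. Take $T^{(1)}=I$ on $\mathbb R^2$, $F(s,t)=(1-t,0)$ and $x_0=x_1=0$. With $e_n\equiv0$, the iterates stay on the line $t=0$, whereas the solutions form the line $t=1$. Iteration (3.1) need not remain at a solution when started there, and Theorem 3.1 asserts no stability. We do not know whether the lower bound on $\alpha^*$ is needed.

If $\alpha_n$ is preassigned instead of being given by (1.2), then (3.1), with $m=1$, $T^{(1)}=I$ and $F=I-T$, is a method of the kind considered next.

**Theorem 3.2.** *Let $d\ge2$, and consider a method*
$$z_n=p_n+\sum_{j<n}a_{nj}Tz_j,\qquad x_n=q_n+\sum_{j\le n}b_{nj}Tz_j,$$
*where the vectors $p_n,q_n$ and the real numbers $a_{nj},b_{nj}$ are deterministic or random, and do not depend on $T$. There is a Lipschitz $C^\infty$ mapping $T:\mathbb R^d\to\mathbb R^d$ with bounded range for which, with positive probability, $\{x_n\}$ does not converge to a fixed point.*

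*Proof.* Suppose that the method converges almost surely to a fixed point of every such $T$. We take $d=2$; further components of $T$ can be set to zero. Let $\sigma$ be smooth and constant near $\pm\infty$, with $\sigma(s)=s$ on $[-1,1]$ and $|\sigma(s)|<|s|$ elsewhere. Consider $T=(T_1,T_2)$ with
$$T_1(s)=\sigma(s)+f(s),\qquad T_2(s,t)=\sigma(t)+g_+(s)(1-\sigma(t))-g_-(s)(1+\sigma(t)).$$
The first coordinates of all iterates depend on $f$ but not on $g_\pm$.

We modify $f$ and $g_\pm$ in stages, by adding smooth functions that are constant near $\pm\infty$. At the start of stage $k$, there is a nondegenerate compact interval $K_k$ such that $T_1(s)-s$ is positive to its left, zero on it, and negative to its right. Also $0\le g_\pm<1$, and $g_\pm=0$ on $K_k$. Begin with $f=g_\pm=0$ and $K_1=[-1,1]$.

Let $Y\in K_k$ be the almost sure limit of the first coordinates for the current $f$. Choose a nondegenerate compact interval $K_{k+1}$ in the interior of $K_k$ with $\mathbb P(Y\in K_{k+1})<2^{-k}$. Add a small nonnegative function, vanishing exactly on $K_{k+1}$, to $g_+$ if $k$ is even and to $g_-$ if $k$ is odd.

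This does not change $Y$. Every fixed point with $s\in K_k\setminus K_{k+1}$ now has $t=(-1)^k$. Hence, for some $n_k\ge k$, the second coordinate satisfies
$$\mathbb P\big(|x_{n_k}^{(2)}-(-1)^k|<\tfrac12\big)>1-2^{-k}.\tag{3.8}$$
For each realization of the coefficients, $x_{n_k}$ depends continuously on $T$ in the uniform norm. By Fatou's lemma, (3.8) therefore holds in a uniform neighborhood of the current $T$. Finish the stage by adding to $f$ a small function that is positive to the left of $K_{k+1}$, zero on it, and negative to its right.

Take the changes at stage $k$ smaller than $2^{-k-1}$ in the $C^k$ norm, and so small that the limit remains in all the neighborhoods obtained earlier. The limit $T$ is smooth, bounded and Lipschitz, and satisfies (3.8) for every $k$. By the Borel–Cantelli lemma, its iterates diverge almost surely. This is a contradiction. $\square$

**Theorem 3.3.** *Let $d\ge2$, and fix any $\alpha^*>0$, any parameter sequences and any starting points in (3.1). Each of the following classes contains a solvable problem on which (3.1) does not converge to a solution:*

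- *(i) $m=1$, $T^{(1)}=I$ and $F=I-T$, with $T$ continuous and of bounded range;*
- *(ii) $m=1$, with $T^{(1)}$ generalized demimetric, and $T^{(1)}$ and $F$ Lipschitz and $C^\infty$.*

*Proof.* In each case, suppose that the method always succeeds. By (2.1), each iterate depends continuously on the data.

(i) Identify $\mathbb R^2$ with $\mathbb C$. For $d>2$, set the other components of $T$ to zero and consider the planar components of the iterates. We construct mappings
$$F_k(z)=(z-a_k)\exp(h_k(z)),$$
with $h_k$ continuous, $F_k(z)=z$ for $|z|\ge3$, and $(-1)^k\operatorname{Re}a_k>1$. We also construct open convex sets $U_k\subset\{|z|<2\}$ that contain $a_k$, meet both half-planes $\pm\operatorname{Re}z>1$, and satisfy $|F_k|\le2^{-k}$ on $U_k$. To start, take $a_0=3/2$ and $U_0=\{|z|<2\}$, with $h_0=-2$ on $U_0$ and $h_0=\log(z/(z-a_0))$ for $|z|\ge3$.

The iterates for $F_k$ tend to $a_k$, so $(-1)^k\operatorname{Re}x_{n_k}>1$ for some $n_k$ larger than the earlier indices. Let $Z$ be the finite set of evaluation points up to that time. Choose $a_{k+1}\in U_k$ in the opposite half-plane such that the segment $(a_k,a_{k+1}]$ misses $Z$.

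For small $\eta>0$, let $\chi$ be a continuous cutoff with values in $[0,1]$, equal to $1$ near $[a_k,a_{k+1}]$ and supported in its $\eta$-neighborhood, inside $U_k$. Using a continuous branch of the logarithm off the segment, put
$$h_{k+1}=(1-\chi)\Big(h_k+\log\frac{z-a_k}{z-a_{k+1}}\Big)+\chi\log\eta.$$
Then $F_{k+1}=F_k$ where $\chi=0$, and $|F_{k+1}|\le\max\{|F_k|,4\eta\}$ everywhere. Consequently $F_{k+1}(z')\to F_k(z)$ as $\eta\to0$ and $z'\to z\in Z$, including when $z=a_k$. So the inequalities $(-1)^j\operatorname{Re}x_{n_j}>1$, $j\le k$, persist for small $\eta$.

Take also $4\eta\le2^{-k-1}$, and let $U_{k+1}$ be an open convex neighborhood of the segment on which $\chi=1$. Since $|F_{k+1}-F_k|\le2^{1-k}$, the $F_k$ converge uniformly to a continuous $F$ with $I-F$ bounded. This problem is solvable by Brouwer's theorem, but $(-1)^k\operatorname{Re}x_{n_k}\ge1$ for all $k$, a contradiction.

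(ii) With $T_1,T_2$ as in Theorem 3.2 and $v\in\mathbb R^{d-2}$, take
$$T^{(1)}(s,t,v)=(T_1(s),t,v),\qquad F(s,t,v)=(1,\ t-T_2(s,t),\ v).$$
The function $s-T_1(s)$ is Lipschitz, and $(s-s^*)(s-T_1(s))\ge0$ for each of its zeros $s^*$. So $T^{(1)}$ is generalized demimetric. The solutions are the points with $s=\min Fix(T_1)$, $t=T_2(s,t)$ and $v=0$, and such points exist.

At stage $k$, the first coordinates must therefore converge to $Y=\min K_k$, whatever $g_\pm$ may be. The construction of Theorem 3.2 now applies unchanged and gives a divergent sequence. $\square$

## 4. APPLICATIONS

In this section, $d\ge2$, $\alpha^*\ge1-1/(5d^2)$, and the parameters are those of Theorem 3.1. The same schedule serves all the problems below.

**4.1. The fixed point problem.**

**Theorem 4.1.** *Let $T:\mathbb R^d\to\mathbb R^d$ be locally Hölder and of at most linear growth, for example Lipschitz, and suppose that $Fix(T)\ne\emptyset$. Put $\vartheta_n=\theta_n\lambda_n$, and let $\alpha_n$ be given by (1.2). For all $x_0,x_1$, the sequence*
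$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ x_{n+1}=(1-\beta_n)\big((1-\vartheta_n)w_n+\vartheta_nTw_n\big)+e_n\end{cases}$$
*converges to a fixed point of $T$.*

*Proof.* Take $m=1$, $T^{(1)}=I$ and $F=I-T$ in Theorem 3.1. Then $\Omega=\mathbb R^d$, the error bound is trivial, and $VI(\Omega,F)=Fix(T)$. $\square$

**Corollary 4.1.** *Let $S$ be a Hölder self-mapping of a nonempty compact convex set $C\subset\mathbb R^d$, and let $P_C$ be the projection onto $C$. The iteration of Theorem 4.1 with $T=SP_C$ converges to a fixed point of $S$.*

*Proof.* The mapping $T$ is bounded and Hölder, and $Fix(T)=Fix(S)$ is nonempty by Brouwer's theorem. $\square$

**4.2. The triple hierarchical variational inequality problem.** We use the Łojasiewicz inequality [17, Corollary 2.6.7]: if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|^N\le C|f|$ for some positive integer $N$ and some $C>0$. It shows that continuous semialgebraic mappings are locally Hölder, and that any finite family of them with a common fixed point satisfies a Hölder error bound.

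**Theorem 4.2.** *Let $T^{(1)},\dots,T^{(m)}$ be continuous, semialgebraic and generalized demimetric, with common fixed point set $C$. Let $D$ be semialgebraic and $\kappa$-inverse-strongly monotone, with $\Omega=C\cap D^{-1}(0)$ nonempty and bounded. Let $F$ be locally Hölder and of at most linear growth. Then (3.1), applied to $T^{(1)},\dots,T^{(m)},I-D$, converges to a point of $VI(VI(C,D),F)$.*

*Proof.* The mapping $I-D$ is $(1/\kappa)$-generalized demimetric. If $x\in VI(C,D)$ and $p\in\Omega$, then $\kappa\|Dx\|^2\le\langle Dx,x-p\rangle\le0$. Thus $VI(C,D)=\Omega$. Fixed point sets of generalized demimetric mappings are closed and convex [2], so Brouwer's theorem, applied to $P_\Omega(I-F)$, gives a solution. Now apply Theorem 3.1. $\square$

**4.3. The generalized multiple-set split feasibility problem.**

**Theorem 4.3.** *Let $C^{(i)}\subset\mathbb R^d$ and $Q^{(j)}\subset\mathbb R^{d_j}$ be finitely many closed convex semialgebraic sets, and let $B^{(j)}:\mathbb R^d\to\mathbb R^{d_j}$ be nonzero linear maps. Suppose that*
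$$\Omega=\bigcap_iC^{(i)}\cap\bigcap_j(B^{(j)})^{-1}(Q^{(j)})$$
*is nonempty and bounded, and that $F$ is locally Hölder and of at most linear growth. Then (3.1), applied to the mappings $P_{C^{(i)}}$ and $I-B^{(j)*}(I-P_{Q^{(j)}})B^{(j)}$, converges to a point of $VI(\Omega,F)$.*

*Proof.* These mappings are continuous and semialgebraic. By firm nonexpansiveness of $I-P_{C^{(i)}}$ and $I-P_{Q^{(j)}}$, they are generalized demimetric with constants $1$ and $\|B^{(j)}\|^2$, and their common fixed point set is $\Omega$. Conclude as in Theorem 4.2. $\square$

**Example 4.1.** Let $J$ be the rotation of $\mathbb R^2$ through a right angle, and put
$$Tx=x+\min\{1,(\|x\|^2-1)^2\}\,Jx.$$
This mapping is Lipschitz. Its fixed point set consists of the origin and the unit circle, so $T$ is not generalized demimetric. The derivative of $I-T$ vanishes along the circle.

Since $\langle Tx-x,x\rangle=0$, no relaxation step of either sign decreases the norm. An extrapolation with $\alpha_n\ge0$ does not decrease it either, provided $\|x_n\|\ge\|x_{n-1}\|$. So the ordinary inertial Mann iteration, started with $x_0=x_1$ outside the closed unit disc, stays away from $Fix(T)$ for all real relaxations and all nonnegative inertial coefficients. The iteration of Theorem 4.1 converges to a fixed point from every starting pair.
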